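# Stability of Weighted Graph-based Two-Sample Tests under Replacement of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge weights have been proposed to protect graph-based two-sample tests from hubs. We ask how many of the $N$ observations can be replaced before the weighted edge-count statistic loses its permutation-null correlation with its original value. If the weights are a fixed positive function of the endpoint degrees, one observation can remove a fixed part of this correlation, however large $N$ is. We solve the problem up to constants when adjacency depends only on the two observations involved. Suppose the edges can be oriented with out-degrees at most $k$, and some subgraph with degrees at most $b\le k$ has at least $bN/4$ edges. For large $N$, self-consistent weights then withstand the replacement of a fraction of order $1/\sqrt{\log(1+k/b)}$ of the data, whatever the size of the hubs. No weighting rule does better in order on this class. Nearest neighbor graphs are instead rebuilt when the data change. For a fixed number of neighbors, we construct a fractional version with bounded weighted degrees whose weights change little when a fraction $o(1/\sqrt{\log N})$ is replaced. This is optimal up to a factor $\sqrt{\log\log N}$ among such rules that pass over only heavily used points.

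## 1. Introduction

We consider testing $H_0:F_X=F_Y$ from independent samples of sizes $n_1$ and $n_2$, whose $N=n_1+n_2$ observations may be high-dimensional or non-Euclidean. Graph-based tests join similar observations and count the edges within each sample. They originate with Friedman and Rafsky [12], and the statistics now in use were developed in [9, 10, 11]. For recent work on their null distributions and power, see [3, 6, 8].

In high dimensions, similarity graphs contain hubs [15], so a few observations can decide the outcome of a test. Zhu and Chen [21] respond by penalizing large degrees when the graph is built. Bai and Chu [4] keep the graph, which may be observed or supplied by domain knowledge, and give edge $(i,j)$ the weight $1/\max(d_i,d_j)$, where $d_i$ is the degree of node $i$. In their taxi data, deleting one day reverses the conclusion of the unweighted tests but not that of the weighted tests. They leave the choice of optimal weights open.

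Their example suggests a criterion for that choice: *how stable can weights make the test when some observations are changed?* Shrinking the edges of a hub is not enough, because the hub also alters the degrees of its neighbors and hence the weights of their other edges.

The closest work we know comes from privacy and algorithms. Raskhodnikova and Smith [16] obtain fractional degrees that are stable under a change of one node. Aden-Ali et al. [1] and Bobocea and Smith [7] construct node-stable projections that leave bounded-degree graphs unchanged. Sensitivity of approximate matchings is studied in [19, 20], and [19] uses entropy regularization for this purpose. A test statistic is standardized, so we need stability relative to the size of the weights that remain. Within testing, Schrab and Kim [17] treat corrupted data with kernel statistics.

Section 2 sets up the question, and Section 3 introduces the new weights. Section 4 gives their limiting null distribution. Section 5 shows how far any competing rule can go, and Section 6 concludes. All proofs are in the appendices.

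## 2. Graph-based Testing Framework

### 2.1 Background

Let $G$ be a graph on $\{1,\dots,N\}$, and assume $n_1,n_2\ge2$. Let $w=(w_{ij})_{i<j}$ be edge weights, equal to zero off $G$, with Euclidean norm $\|w\|$. Write $R_1^w$ and $R_2^w$ for the total weights within the two samples, and put $q=(n_2-1)/(N-2)$. Define
$$Z(w)=\frac{qR_1^w+(1-q)R_2^w-E[qR_1^w+(1-q)R_2^w]}{\operatorname{Var}[qR_1^w+(1-q)R_2^w]^{1/2}},$$
and let $Z_{\rm diff}(w)$ be the standardized version of $R_1^w-R_2^w$. Moments are taken under the permutation null, and a statistic with zero variance is set to zero. These are the components $Z^R_w$ and $Z^R_{\rm diff}$ of the tests in [4].

Let $\mathcal G_k$ be the class of graphs whose edges can be oriented with all out-degrees at most $k$. It contains every $k$-nearest neighbor graph ($k$-NNG) and every union of $k$ spanning trees, and it places no limit on the size of hubs. Let $\nu_b(G)$ be the largest number of edges in a subgraph of $G$ with maximum degree at most $b$.

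### 2.2 Measuring stability

Replace $m$ observations, keep the sample labels, and let $w'$ be the new weights. We measure stability by the null correlation
$$\rho(w,w')=E[Z(w)Z(w')].$$
The replacement may depend on the pooled data in any way, but not on the labels. As a benchmark, a difference of means of bounded scores, with variance bounded away from zero, has $1-\rho=O(m/N)$.

Let $\Pi$ be the orthogonal projection onto the arrays whose row sums $w_{i\cdot}=\sum_j w_{ij}$ all vanish.

**Lemma 1.** *If $\Pi w$ and $\Pi w'$ are nonzero, then $\rho(w,w')$ is the cosine of the angle between them. Moreover, whenever $\Pi w\ne0$,*
$$1-\rho(w,w')\le\frac{2\|w-w'\|^2}{\|\Pi w\|^2},$$
*and for every $w$,*
$$\|w-\Pi w\|^2\le\frac{\sum_i w_{i\cdot}^2}{N-2}\le\frac{\sum_i d_i\sum_j w_{ij}^2}{N-2}.\tag{1}$$

The proof is in Appendix A.

We call a graph *given* if adjacency is a fixed symmetric relation between observations. Examples are observed networks, relations from domain knowledge, and distance thresholds. Replacing observations then changes only the edges that touch them. The $k$-NNG is *rebuilt*: a replacement can also change edges between other observations.

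### 2.3 Limitations of degree-based weights

**Proposition 1.** *For given graphs, the following hold along sequences with $N\to\infty$ and $\nu_1(G)$ of order $N$.*

*(a) Let $w_{ij}=W(d_i,d_j)$, where $W$ is any fixed positive symmetric function. There are pairs of forests that differ at one node and have $\limsup\rho<1$.*

*(b) Let $W=1/\max(d_i,d_j)$ and fix $m$. There are pairs of graphs in $\mathcal G_{m+1}$ that differ at $m$ nodes and have*
$$\rho\to\frac{2(m+1)}{(m+1)^2+1}.$$

The proof is in Appendix B. Part (a) includes the unweighted statistic.

Rebuilt graphs have a further problem. If $k$ observations are the $k$ nearest neighbors of all the others, then every edge of the $k$-NNG touches them. No reweighting can restore the edges they displace.

### 2.4 Our Contribution

We make the weights depend on the *weighted* degrees that they themselves produce. A hub that has been discounted then counts for little in the degrees of its neighbors.

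For given graphs, this yields $1-\rho=O(m/N)$ in all the examples of Proposition 1. Over $\mathcal G_k$, the loss relative to that benchmark is a factor $\sqrt{\log(1+k/b)}$ (Theorem 1). Every weighting rule incurs this loss, even if it uses the whole data set (Theorem 4). Theorems 2 and 5 give corresponding bounds on the weights of rebuilt nearest neighbor graphs.

## 3. Stable edge-count test statistics

### 3.1 Proposed weights for a given graph

Fix integers $1\le b\le k$, and put $\kappa=k/b$ and $T=\log(1+\kappa)$. Define the continuous nonincreasing function
$$h(s)=\begin{cases}1,&s\le1,\\ \{(1+\kappa)^{2-s}-1\}/\kappa,&1<s<2,\\ 0,&s\ge2.\end{cases}$$
The weights are determined by node factors $x_i\in[0,1]$ through
$$w_{ij}=\sqrt{x_ix_j}\quad\text{for }(i,j)\in G,\qquad s_i=\frac1b\sum_j w_{ij}^2,\qquad x_i=h(s_i).\tag{2}$$
This is a matrix scaling in the sense of Sinkhorn [18], with row sums that are allowed to vary.

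**Theorem 1.** *For every graph, (2) has a unique solution.*

*(a) We have $w_{ij}=1$ on every edge with $d_i,d_j\le b$. Also $\sum_jw_{ij}^2\le2b$ for all $i$, and $\|w\|^2\ge\nu_b(G)/2$.*

*(b) Let $G\in\mathcal G_k$, and let $G'$ differ from $G$ only in edges touching $m$ nodes. Then*
$$\|w-w'\|^2\le55\,bm\sqrt{\log(1+k/b)},\qquad\sum_i|s_i-s_i'|\le6m.$$

*(c) If in addition $\nu_b(G)\ge32bk$, then*
$$1-\rho(w,w')\le440\,\frac{bm}{\nu_b(G)}\sqrt{\log(1+k/b)}.$$

The proof is in Appendix C.

**Remark 1.** Since $0\le w_{ij}\le1$, the effective number of edges $(\sum w_{ij})^2/\sum w_{ij}^2$ is at least $\nu_b(G)/2$. The weights therefore retain at least half as much as the best pruning of $G$ to degree $b$.

**Remark 2.** For the second component we use the squared weights $w^2$. The statistic $Z_{\rm diff}(w^2)$ is linear in the labels, with coefficients proportional to $s_i-\bar s$. By (b), $\sum_i(s_i-s_i')^2\le12m$. Hence its correlation with $Z_{\rm diff}(w'^2)$ is at least $1-24m/\sum_i(s_i-\bar s)^2$, provided the $s_i$ are not all equal.

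**Remark 3.** With $f_i=\log x_i$, the equations (2) are the optimality conditions of the convex problem
$$\min_{f\le0}\ \sum_{(i,j)\in G}e^{f_i+f_j}-b\sum_i\int_0^{f_i}\Big(2-\frac{\log(1+\kappa e^t)}T\Big)dt.$$

### 3.2 Proposed weights for nearest neighbors

Each observation ranks the others by a fixed dissimilarity without ties. Write $l\prec_i j$ if $i$ ranks $l$ before $j$. Let $b\ge2k$ and $N\ge2k+2$. For an array $(p_{ij})_{i\ne j}$, call $\sum_ip_{ij}$ the *load* of $j$.

**Definition 1.** An array with entries in $[0,1]$ is a *$(k,b)$-neighbor allocation* if:

1. every row sums to $k$;
2. every load is at most $2b$;
3. $p_{ij}>0$ only if fewer than $k$ of the points $l\prec_i j$ have load at most $b$.

An observation may thus reach beyond its $k$ nearest neighbors only by passing over heavily used points.

Given caps $y_j\in[0,1]$, let observation $i$ distribute mass $k$ in order of preference:
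$$a_{ij}(y)=\min\Big\{y_j,\ \Big(k-\sum_{l\prec_i j}y_l\Big)_+\Big\}.$$
Put $L=\log N$. We average over a range of common rescalings of the caps, and again require self-consistency:
$$p_{ij}=\frac1L\int_0^La_{ij}(1\wedge e^\tau x)\,d\tau,\qquad s_j=\frac1b\sum_ip_{ij},\qquad x_j=N^{-2(s_j-1)_+}.\tag{3}$$

**Theorem 2.** *For every data set, (3) has a unique solution.*

*(a) The solution is a $(k,b)$-neighbor allocation. It equals the directed $k$-NNG whenever that graph has all in-degrees at most $b$.*

*(b) Replace $m$ observations, recompute the solution $p'$, and put $\eta=bm/(kN)$. Then*
$$\mathsf d:=\frac1{kN}\sum_{i\ne j}|p_{ij}-p'_{ij}|\le\min\Big\{100\,\eta\log N,\ \ 110\big(\eta\sqrt{\log N}\big)^{1/2}\Big\}.$$

*(c) Put $w_{ij}=\sqrt{p_{ij}+p_{ji}}$, and define $w'$ likewise. If at most $kN^2/(20b)$ entries of $w$ are positive, then $1-\rho(w,w')\le4\mathsf d$.*

The proof is in Appendix D. Part (b) makes no assumption on the distribution or the dimension. It also shows that each of $R_1^{w^2}$ and $R_2^{w^2}$ changes by at most $kN\mathsf d$ for *every* labeling.

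## 4. Asymptotic null distribution

The weights do not use the labels, so permutation $p$-values are valid. A normal approximation follows from standard arguments for quadratic forms. Put $t_i=\sum_jw_{ij}^2$ and $\beta=\max_it_i$.

**Theorem 3.** *Let $N\to\infty$ and $n_1/N\to\lambda\in(0,1)$. Let $w\ne0$ be supported on a graph in $\mathcal G_K$, where $K$ may depend on $N$.*

*(i) If $K\beta=o(\|w\|^2)$, then $Z(w)\to N(0,1)$ in distribution.*

*(ii) If also $\beta^2=o\big(\sum_i(t_i-\bar t)^2\big)$, then $(Z(w),Z_{\rm diff}(w^2))\to N(0,I_2)$. In particular, the sum of their squares converges to $\chi_2^2$.*

The proof is in Appendix E.

For the weights (2) on $G\in\mathcal G_k$, condition (i) holds when $\nu_b(G)/(bk)\to\infty$. For the weights of Theorem 2(c) with $k$ and $b$ fixed, it holds when $o(N^2)$ weights are positive. Indeed, a graph with $E$ edges belongs to $\mathcal G_K$ with $K=\lceil\sqrt{2E}\rceil$, as one sees by repeatedly removing a node of minimum degree.

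## 5. Performance Analysis

### 5.1 Comparison with all weightings of a given graph

A *weighting rule* assigns real weights, not all zero, to the edges of each data set that has an edge. It may depend on the entire data set, but not on the order in which the observations are listed.

**Theorem 4.** *Let $0<\delta<1$, and let $b,\ell\ge1$ be integers. For arbitrarily large $N$, there is a finite Euclidean set, with adjacency given by a distance threshold, that has the following property. For every weighting rule, there are two data sets of size $N$ such that:*

1. *they differ in at most $3N/\ell$ observations;*
2. *both graphs have $\nu_b=bN/2$ and maximum degree at most $b(8/\delta)^{2\ell^2}$;*
3. *$|\rho(w,w')|\le\delta$.*

Define $\eta^*(b,k)$ as the supremum of those $\eta\in[0,1]$ for which some rule has the following guarantee on given graphs. For all sufficiently large $N$, we have $\rho\ge1/2$ whenever $G\in\mathcal G_k$, $\nu_b(G)\ge bN/4$, and at most $\eta N$ observations are replaced.

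**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all $1\le b\le k$,*
$$\frac c{\sqrt{\log(1+k/b)}}\le\eta^*(b,k)\le\frac C{\sqrt{\log(1+k/b)}}.$$
*The weights (2) attain the lower bound.*

### 5.2 Comparison with all neighbor allocations

**Theorem 5.** *There is an absolute constant $C$ with the following property. Fix $k$ and $b\ge2k$. For infinitely many $N$, there is a finite Euclidean set such that every rule assigning a $(k,b)$-neighbor allocation to each of its $N$-point subsets has $\mathsf d\ge1/2$ for some replacement of at most*
$$CN\sqrt{\log\log N/\log N}$$
*observations.*

By comparison, (3) has $\mathsf d\to0$ whenever $m=o(N/\sqrt{\log N})$.

These results are proved in Appendix F. The underlying graph adapts a construction of Alon, Moitra and Sudakov [2], which builds on Behrend's spheres [5]. The shells and the degree bound from the parallelogram law come from there. We add that neighboring shells can share most of their nodes while no choice of weights keeps them correlated.

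## 6. Discussion

For a given graph, the attainable worst-case stability is governed by the ratio $k/b$ and does not depend on the size of the hubs. No fixed positive function of the two endpoint degrees gives $1-\rho=O(m/N)$, even on forests. Self-consistent weights do.

Our results are worst-case bounds, and the constants are not optimized. We have not studied power or finite-sample performance. For nearest neighbors, a factor $\sqrt{\log\log N}$ separates Theorems 2 and 5. We have no analogue of Theorem 2 for rebuilt minimum spanning trees.

## Appendix A. Proof of Lemma 1

Let $g_i$ indicate the second sample. Then $qR_1^w+(1-q)R_2^w=\langle w,\gamma\rangle$, where
$$\gamma_{ij}=g_ig_j-q(g_i+g_j)+q.$$
Every row sum of $\gamma$ equals $q(n_1-1)$. The array $w-\Pi w$ has the form $(\alpha_i+\alpha_j)$, so it contributes a constant. With $A=\Pi w$, the centered statistic is therefore $\sum_{i<j}A_{ij}g_ig_j$.

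Let $A'=\Pi w'$. Because the row sums vanish, the sum of $A_eA'_f$ over pairs $e,f$ sharing exactly one node is $-2\langle A,A'\rangle$. The sum over disjoint pairs is $\langle A,A'\rangle$. With $\pi_r=E[g_1\cdots g_r]$, the covariance is
$$(\pi_2-2\pi_3+\pi_4)\langle A,A'\rangle=\frac{n_1(n_1-1)n_2(n_2-1)}{N(N-1)(N-2)(N-3)}\langle A,A'\rangle.\tag{4}$$
This proves the cosine formula. The bound on $1-\rho$ follows from
$$\Big\|\frac A{\|A\|}-\frac{A'}{\|A'\|}\Big\|\le\frac{2\|A-A'\|}{\|A\|},$$
and it is immediate if $A'=0$.

Finally,
$$(N-2)\sum_i\alpha_i^2\le\|w-\Pi w\|^2=\sum_i\alpha_iw_{i\cdot}.$$
The Cauchy–Schwarz inequality gives both parts of (1). ∎

## Appendix B. Proof of Proposition 1

(a) There are two cases.

- Suppose $W(1,d+1)\ne W(1,d)$ for some $d$. Let $G$ consist of $2n$ stars with $d$ leaves each and an isolated node $o$. Form $G'$ by joining $o$ to $n$ of the centers.
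- Suppose $W(1,\cdot)$ is constant. Let $G$ consist of $n$ disjoint edges and $n+1$ isolated nodes. Form $G'$ by joining one isolated node $o$ to the other $n$.

Write $w'=w^{(0)}+w^{(1)}$, where $w^{(1)}$ is the part on the edges at $o$. Node $o$ has degree at most $N/3$, and all other degrees are bounded. By (1),
$$\|w-\Pi w\|=o(\|w\|),\qquad\|w'-\Pi w'\|^2\le\tfrac13\|w^{(1)}\|^2+o(\|w'\|^2).$$
Consequently,
$$\rho\le\frac{\langle w,w^{(0)}\rangle}{\|w\|\,\big(\|w^{(0)}\|^2+\|w^{(1)}\|^2/2\big)^{1/2}}+o(1).$$
In the first case, $w$ is constant on $G$ and $w^{(0)}$ takes two different values equally often. The fraction is then at most a constant below one. In the second case it equals $\sqrt{2/3}$.

(b) Take $2n$ disjoint edges and $m$ further nodes. In $G$, join these $m$ nodes to all endpoints of the first $n$ edges. In $G'$, join them to all endpoints of the last $n$ edges.

Put $t=1/(m+1)$. The two halves of the matching have weights $(t,1)$ in $G$ and $(1,t)$ in $G'$. For large $n$, the other edges have total squared weight $m/(2n)$. All row sums are at most one, so the projection is negligible by (1). Hence $\rho\to2t/(1+t^2)$. ∎

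## Appendix C. Proof of Theorem 1

**Existence and part (a).** Brouwer's theorem on $[0,1]^N$ gives a solution. If $x_i=0$, then $s_i=0$ and $h(s_i)=1$, a contradiction. Thus $x_i>0$ and $s_i<2$. If $d_i\le b$, then $s_i\le1$ and $x_i=1$.

Let $Y=\{i:s_i>1\}$, and take any subgraph with degrees at most $b$. Its edges that avoid $Y$ have weight one. The number of its other edges is at most
$$b|Y|\le\sum_{i\in Y}bs_i\le2\sum_{e\text{ touching }Y}w_e^2.$$
Hence $\nu_b(G)\le2\|w\|^2$.

**A comparison inequality.** Let $x$ and $x'$ be solutions for $G$ and $G'$. Let $F$ be the set of $m$ changed nodes, and let $E_0$ be the common set of edges avoiding $F$. Put $p_e=w_e^2$ and $u_i=\log(x_i'/x_i)$. For any $\sigma\in[-1,1]^N$ that vanishes on $F$,
$$b\sum_i\sigma_i(s_i'-s_i)=\sum_{i<j}(\sigma_i+\sigma_j)(p'_{ij}-p_{ij}).$$
On the edges touching $F$ we have $|\sigma_i+\sigma_j|\le1$ and $\sum(p_e+p_e')\le4bm$. Therefore
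$$b\sum_{i\notin F}\sigma_i(s_i-s_i')+\sum_{(i,j)\in E_0}(\sigma_i+\sigma_j)(p'_{ij}-p_{ij})\le4bm.\tag{5}$$
If $u_i\ne0$, then $s_i-s_i'$ has the sign of $u_i$. On $E_0$, the difference $p'_{ij}-p_{ij}$ has the sign of $u_i+u_j$.

For $i\notin F$, choose $\sigma_i=\operatorname{sign}u_i$ if $u_i\ne0$, and $\sigma_i=\operatorname{sign}(s_i-s_i')$ otherwise. If $u_i+u_j>0$, one of $\sigma_i,\sigma_j$ equals one, so their sum is nonnegative. The negative case is symmetric. All terms in (5) are thus nonnegative, and
$$\sum_{i\notin F}|s_i-s_i'|\le4m.\tag{6}$$
Taking $m=0$ proves uniqueness. The nodes of $F$ add at most $2m$, which proves the second bound in (b).

**The first bound in (b).** Put $M=1.6\sqrt T$ and $U=\{i\notin F:|u_i|>M/2\}$. We split $\sum_e(w_e-w_e')^2$ into three parts.

*Edges touching $F$.* These contribute at most $4bm$.

*Edges of $E_0$ with an endpoint outside $U$.* For $i\notin F$, now let $\sigma_i$ be $u_i/M$ truncated to $[-1,1]$. Truncation is odd and nondecreasing, so all terms in (5) are again nonnegative. On the edges under consideration,
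$$|\sigma_i+\sigma_j|\ge\min\{|u_i+u_j|/M,\ 1/2\}.$$
It follows that
$$(w_{ij}-w'_{ij})^2=|p_{ij}-p'_{ij}|\tanh\frac{|u_i+u_j|}4\le\max\Big\{\frac M4,2\Big\}\,|\sigma_i+\sigma_j|\,|p_{ij}-p'_{ij}|.$$
By (5), these edges contribute at most $\max\{M,8\}\,bm$.

*Edges inside $U$.* Put $\Lambda=e^{M/2}$, $y_i=\max(x_i,x_i')$ and $z_i=\kappa y_i/\Lambda$. Every solution satisfies
$$s_i\le2-\frac{\log(1+\kappa x_i)}T,$$
with equality when $x_i<1$. For $i\in U$, the smaller of $x_i,x_i'$ is below $y_i/\Lambda$. Therefore
$$T|s_i-s_i'|\ge\log\frac{1+\Lambda z_i}{1+z_i}\ge\frac M4\min(1,z_i).$$
The last step holds because the middle expression is increasing and concave in $z_i$, vanishes at zero, and is at least $\log\sqrt\Lambda$ at one. By (6),
$$\sum_{i\in U}\min(1,z_i)\le16mT/M.\tag{7}$$

The edges at a node with $z_i\ge1$ contribute at most $4b$ in total. On an edge with $z_i,z_j<1$,
$$(w_{ij}-w'_{ij})^2\le y_iy_j\le z_ie^M/\kappa^2.$$
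Orient $E_0$ with out-degrees at most $k$, and charge each such edge to its tail. Node $i$ is charged at most $bz_ie^M/\kappa$. Since $M\le T+0.64$, we have $e^M\le2(1+\kappa)\le4\kappa$, so this charge is at most $4bz_i$. By (7), the edges inside $U$ contribute at most $64bmT/M=40bm\sqrt T$.

Since $\sqrt T\ge\sqrt{\log2}>0.8$, the three parts total at most $(5+10+40)bm\sqrt T$.

**Part (c).** By (1) and $\sum_id_i\le2kN$,
$$\|w-\Pi w\|^2\le\frac{4bkN}{N-2}\le8bk.$$
Hence $\|\Pi w\|^2\ge\nu_b(G)/4$, and Lemma 1 finishes the proof. ∎

## Appendix D. Proof of Theorem 2

### D.1 One row

Consider one ranked list of items, and let $p(x)$ be the vector defined by the integral in (3). Append $k$ dummy items whose factors are always one. The total mass is then $k$ for every $x$. Write $p(x)(S)$ for the mass on a set $S$.

**Lemma 2.**

*(i) Raising one factor $x_j$ can only move mass from other items to $j$. Hence $p(x')(S)\ge p(x)(S)$ if $x'\ge x$ on $S$ and $x'\le x$ off $S$.*

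*(ii) With $u_j=\log(x_j'/x_j)\in[-\infty,\infty]$, and $u_j=0$ if $x_j=x_j'$,*
$$\|p(x)-p(x')\|_1\le2\sum_j\{p_j(x)+p_j(x')\}\min(1,|u_j|).$$

*(iii) Let $|v_j|\le M$, with $v_j=0$ on the dummies. Put $p=p(x)$ and $\hat p=p(xe^v)$. Then*
$$\|\hat p-p\|_1\le\frac{2kM}L+\Big\{2k\Big(\langle v,\hat p-p\rangle+\frac{kM^2}L\Big)\Big\}^{1/2},$$
*and the expression under the root is nonnegative.*

Part (i) is a gross substitutes property in the sense of [13]. Part (iii) is the reason for averaging over $\tau$.

*Proof.* (i) This holds for each $\tau$ by the definition of $a$. For the second statement, change the coordinates one at a time.

(ii) Let $y=x\wedge x'$. Passing from $x$ to $y$ multiplies the cap of $j$ by at least $y_j/x_j$, and does not reduce the mass left when $j$ is reached. Thus $p_j(y)\ge(y_j/x_j)p_j(x)$ whenever $x_j>0$. Total gains equal total losses, so
$$\|p(x)-p(y)\|_1\le2\sum_jp_j(x)\min(1,|u_j|).$$
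Add the same bound for $x'$.

(iii) For $0\le\tau\le L$ and $0\le t\le1$, put
$$y_j=1\wedge x_je^{\tau+tv_j},\qquad c_j=y_j\mathbf 1\{y_j<1\},\qquad a_j(\tau,t)=a_j(y).$$
Let $j^*$ be the first item at which the cumulative sum of the $y_j$ reaches $k$. The cumulative sums of the $a_j$ are those of the $y_j$, truncated at $k$. All these functions are Lipschitz. Almost everywhere, their gradients in $(\tau,t)$ are therefore
$$\nabla a_j=c_j(1,v_j)\ \ (j\prec j^*),\qquad\nabla a_{j^*}=-\sum_{j\prec j^*}c_j(1,v_j),\qquad\nabla a_j=0\ \ (j\succ j^*).$$

Define
$$\Phi_{jl}(t)=\frac1L\int_0^Lc_j\mathbf 1\{j\prec l=j^*\}\,d\tau,$$
so that $\sum_{j,l}\Phi_{jl}\le k$. Integrating the $\tau$-derivative gives, for almost every $t$,
$$\varepsilon_j:=\sum_l(\Phi_{jl}-\Phi_{lj})=\frac{a_j(L,t)-a_j(0,t)}L,\qquad\sum_j|\varepsilon_j|\le\frac{2k}L.$$
The derivative of $p(xe^{tv})$ in $t$ has coordinates
$$\dot p_j=\sum_l(\Phi_{jl}v_j-\Phi_{lj}v_l)=\varepsilon_jv_j+\sum_l\Phi_{lj}(v_j-v_l).$$
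With $\mathcal E=\sum_{j,l}\Phi_{jl}(v_j-v_l)^2$, it follows that
$$\|\dot p\|_1\le\frac{2kM}L+\sqrt{k\mathcal E},\qquad\langle v,\dot p\rangle=\frac{\mathcal E}2+\frac12\sum_j\varepsilon_jv_j^2\ge\frac{\mathcal E}2-\frac{kM^2}L.$$
Integrate over $t$ and apply Jensen's inequality. ∎

### D.2 Existence and part (a)

Brouwer's theorem gives a solution. If $s_j>2$, then $x_j<N^{-2}$, so $p_{ij}\le Nx_j<1/N$ for all $i$. This forces $s_j<1$, a contradiction. All loads are therefore at most $2b$.

The total load is at most $kN$, so at most $N/2$ points have load above $b$. The others have $x_j=1$. Every row thus contains at least $N/2-1\ge k$ points with cap one. It distributes its full mass $k$ and gives nothing beyond the $k$th such point. This verifies Definition 1 and shows that the dummies receive nothing.

If the $k$-NNG has in-degrees at most $b$, then $x\equiv1$ is a solution. Uniqueness is proved next.

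### D.3 Parts (b) and (c)

Let $I$ be the set of common observations, $F$ the removed ones and $F'$ the new ones. Treat $F$ and $F'$ as distinct items in each row $i\in I$, with $x=0$ on $F'$ and $x'=0$ on $F$. This can only increase the distance we must bound. The replaced rows contribute at most $2km\le bm$ to $kN\mathsf d$.

Put $u_j=\log(x_j'/x_j)$. Let $\varphi$ be odd and nondecreasing, with $|\varphi|\le M$. For $j\in I$ we have $\varphi(u_j)(s_j'-s_j)\le0$. The replaced rows carry total mass at most $bm$, and the replaced columns at most $4bm$. Hence
$$\sum_{i\in I}\langle\varphi(u),p_i'-p_i\rangle\le5bmM-b\sum_{j\in I}|\varphi(u_j)|\,|s_j-s_j'|.\tag{8}$$

For $\varphi=\operatorname{sign}$, the left side is nonnegative by Lemma 2(i). Also $|u_j|\le2L|s_j-s_j'|$ for $j\in I$. Therefore
$$\sum_{j\in I}|u_j|\le10mL.\tag{9}$$
Taking $m=0$ proves uniqueness. Lemma 2(ii) now gives
$$kN\mathsf d\le bm+8b(2m+10mL)\le100\,bmL,$$
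which is the first bound in (b).

For the second bound, put $\zeta=\eta\sqrt L$. Since $\mathsf d\le2$, we may assume $0<\zeta\le1$. Let $M=\sqrt{\zeta L}$, let $v$ be $u$ truncated to $[-M,M]$, and put $\hat x=xe^v$ and $\hat p_i=p_i(\hat x)$.

Passing from $\hat x$ to $x'$ raises only factors with $v_j=M$ and lowers only factors with $v_j=-M$. By Lemma 2(i), $\langle v,p_i'-\hat p_i\rangle\ge0$. Thus (8) gives
$$\sum_{i\in I}\langle v,\hat p_i-p_i\rangle\le5bmM.$$
By Lemma 2(iii) and the Cauchy–Schwarz inequality over rows,
$$A:=\sum_{i\in I}\|\hat p_i-p_i\|_1\le\frac{2kNM}L+\Big\{2kN\Big(5bmM+\frac{kNM^2}L\Big)\Big\}^{1/2}\le(2+\sqrt{12})\,kN\sqrt\zeta.$$

The vectors $\hat x$ and $x'$ agree outside $U=\{j:|u_j|>M\}$. By (9), $|U|\le2m+10mL/M$. Lemma 2(ii) gives
$$\|\hat p_i-p_i'\|_1\le2\hat p_i(U)+2p_i'(U)\le\|\hat p_i-p_i\|_1+2p_i(U)+2p_i'(U).$$
Summing over rows and using the load bound,
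$$kN\mathsf d\le2A+8b|U|+bm\le2A+17bm+\frac{80bmL}M\le(11+17+80)\,kN\sqrt\zeta.$$
This proves (b).

For (c), note that $\|w\|^2=kN$, that $\|w-w'\|^2\le kN\mathsf d$, and that $\sum_jw_{ij}^2\le k+2b\le5b/2$. If $E$ weights are positive, (1) gives $\|w-\Pi w\|^2\le10bE/N\le kN/2$. Apply Lemma 1. ∎

## Appendix E. Proof of Theorem 3

Write the symmetric weight matrix as $B+B^{\mathsf T}$, where $B$ holds the oriented edges. Each row of $B$ has at most $K$ nonzero entries, so
$$|Bv|^2\le K\sum_{i,j}B_{ij}^2v_j^2\le K\beta|v|^2.$$
By (1), $\|w-\Pi w\|^2\le4K\beta$. Under (i), the symmetric matrix of $A=\Pi w/\|\Pi w\|$ therefore has operator norm tending to zero.

Let $c$ be the unit vector proportional to $(t_i-\bar t)$. Under (ii), $\max_i|c_i|\to0$. Up to scale, the two statistics are
$$\sum_{i<j}A_{ij}g_ig_j\qquad\text{and}\qquad-\sum_ic_ig_i.$$
For part (i), ignore the linear form in what follows.

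First let the labels be independent Bernoulli$(n_2/N)$ variables. Centering them changes neither form. We use [14, Theorem 2.1], which has the following consequence. Consider multilinear polynomials of bounded degree and unit variance in independent standardized variables with bounded third absolute moments. Suppose the sum of squared coefficients involving any one variable tends to zero uniformly. Then replacing the variables by standard normals changes the distribution function by $o(1)$ uniformly.

This applies to each fixed linear combination of our two forms. Let $\mu_a$ be the eigenvalues of $A$, and let $\tilde c_a$ be the coordinates of $c$ in an eigenbasis. Then $\sum\mu_a=0$, $\sum\mu_a^2=2$ and $\max|\mu_a|\to0$. For normal inputs, the joint characteristic function is
$$\prod_a(1-\mathrm it\mu_a)^{-1/2}\exp\Big\{-\frac{s^2\tilde c_a^2}{2(1-\mathrm it\mu_a)}\Big\}\to e^{-(t^2+s^2)/2}.$$

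To return to fixed sample sizes, take a uniformly random ordering of the nodes. Let $Q_n$ be the quadratic form when the first $n$ nodes are labeled one. For $n\le n'$, conditioning on the set of the first $n'$ nodes gives
$$E[Q_nQ_{n'}]=\frac{n(n-1)}{n'(n'-1)}E[Q_{n'}^2].$$
Together with (4), this shows that $E(Q_n-Q_{n'})^2\to0$ whenever $n/N$ and $n'/N$ both tend to $1-\lambda$. The same argument applies to the linear form, with factor $n/n'$ and variance $n(N-n)/\{N(N-1)\}$. Take one of $n,n'$ equal to $n_2$ and the other an independent Binomial$(N,n_2/N)$ variable. ∎

## Appendix F. Proofs of Theorems 4 and 5

### F.1 The construction

Fix $0<\delta<1$ and integers $\ell,B,r\ge1$. Put $H=\ell^2$ and $D=\lceil8/\delta^2\rceil H$. Let $e_1,\dots,e_D$ be the unit vectors of $\mathbb Z^D$.

**A shell that moves little under translation.** For $t\in\{0,\dots,H-1\}$, partition the box $\{-\ell,\dots,\ell\}^D$ into shells according to the value of $\lfloor(|x|^2+t)/H\rfloor$. Choose $x$ and $t$ uniformly.

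The point $x+e_1$ leaves the box with probability $1/(2\ell+1)$. Otherwise its squared norm differs from $|x|^2$ by at most $2\ell$, so it changes shell with probability at most $2/\ell$. Hence some nonempty shell $\mathcal K$ satisfies
$$|(\mathcal K+e_a)\setminus\mathcal K|\le3|\mathcal K|/\ell\tag{10}$$
for $a=1$. Shells are invariant under coordinate permutations and sign changes, so (10) holds for all $a$. Its left side is at least one, so $\ell/3\le|\mathcal K|\le(2\ell+1)^D$.

**The data sets.** Let $\Theta=\mathbb Z_{4\ell+1}^D$. The sample space is
$$\Theta\times\{+,-\}\times\{1,\dots,B\}\times\mathbb Z_r.$$
We call the first coordinate the position and the last the copy. A positive point at $x$ is adjacent to a negative point at $y$ if they lie in the same copy and $x-y\in2\mathcal K$. There are no other edges.

This relation is a Euclidean threshold relation. Indeed, if $\mathbf A$ is its adjacency matrix, then $I+\epsilon\mathbf A$ is a Gram matrix for small $\epsilon>0$. A small perturbation of the points removes ties.

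For $\theta\in\Theta$, let $V_\theta$ consist of the points with position in $\theta+\mathcal K$. It has $N=2Br|\mathcal K|$ points. By (10), $V_\theta$ and $V_{\theta+e_a}$ differ in at most $3N/\ell$ observations.

Within a copy, the $B$ positive points at $\theta+v$ are all adjacent to the $B$ negative points at $\theta-v$. Call these two groups *partners*. The edges between partners form a $B$-regular spanning subgraph of $V_\theta$.

**Lemma 3.** *The graph on $V_\theta$ has maximum degree at most $B\min\{|\mathcal K|,(8/\delta)^{2H}\}$. Suppose that for each $\theta$ we are given a vector $f(\theta)$ of norm at most one, supported on the edges of $V_\theta$. Then for some $\theta$ and $a$,*
$$\sum_e|f_e(\theta)f_e(\theta+e_a)|\le\delta/2.$$

*Proof.* Let $e$ be an edge with positions $x,y$, so that $x-y=2v$ for a unique $v\in\mathcal K$. Define its center as $c_e=x-v$.

Suppose $e$ lies in $V_\theta$, and write $x=\theta+\alpha$ and $y=\theta+\alpha'$ with $\alpha,\alpha'\in\mathcal K$. The coordinates of $\alpha-\alpha'-2v$ have absolute value at most $4\ell$ and vanish modulo $4\ell+1$. Thus $\alpha-\alpha'=2v$ in $\mathbb Z^D$. The integer vector $z=(\alpha+\alpha')/2$ satisfies $c_e=\theta+z$, and
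$$|z|^2=\tfrac12(|\alpha|^2+|\alpha'|^2)-|v|^2<H.$$
So $z$ belongs to $\Omega=\{z\in\mathbb Z^D:|z|^2<H\}$.

Given $\theta$, one endpoint and $z$ determine the position of the other endpoint. Points of $\Omega$ have $\ell_1$ norm at most $H$, so
$$|\Omega|\le\binom{2D+H}H\le\{\mathrm e(2D/H+1)\}^H\le(8/\delta)^{2H}.$$
This proves the degree bound, the bound $B|\mathcal K|$ being immediate.

Now consider pairs of lattice neighbors $z,z'$ in $\Omega$, with $z$ farther from the origin. A point is the farther one in at most $H$ pairs, since it has at most $H$ nonzero coordinates. It is the nearer one in at most $2D$ pairs. For any function $\psi$ supported on $\Omega$, sum the inequality
$$2|\psi(z)\psi(z')|\le\sqrt{2D/H}\,\psi(z)^2+\sqrt{H/(2D)}\,\psi(z')^2$$
over these pairs to obtain
$$\sum_{a,z}|\psi(z)\psi(z+e_a)|\le\sqrt{2DH}\sum_z\psi(z)^2.$$

The function $\theta\mapsto f_e(\theta)$ is supported on $c_e-\Omega$. Reduction modulo $4\ell+1$ is injective on $\Omega$ and creates no new neighboring pairs, so the inequality applies to this function. Summing over $e$,
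$$\sum_{\theta,a}\sum_e|f_e(\theta)f_e(\theta+e_a)|\le\sqrt{2DH}\,|\Theta|.$$
The average over the $D|\Theta|$ pairs $(\theta,a)$ is at most $\sqrt{2H/D}\le\delta/2$. ∎

### F.2 Proof of Theorem 4 and Corollary 1

Take $B=b$ and any $r\ge1+4/\delta$, so that $N$ can be arbitrarily large. Let $f(\theta)$ be the weights that the rule assigns to $V_\theta$, scaled to norm one. Choose $V_\theta$ and $V_{\theta+e_a}$ by Lemma 3.

Index the two data sets so that common points keep their indices. Replace each departing positive point of copy $c$ by an arriving positive point of copy $c+1$. Replace each departing negative point of copy $c$ by an arriving negative point of copy $c+2$. Since $r\ge3$, a pair of indices can be an edge in both graphs only if neither point was replaced. The normalized weight arrays therefore satisfy $|\langle w,w'\rangle|\le\delta/2$.

By (1), both $\|w-\Pi w\|^2$ and $\|w'-\Pi w'\|^2$ are at most
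$$\frac{2b|\mathcal K|}{N-2}\le\frac1{r-1}\le\frac\delta4.$$
Lemma 1 gives
$$|\rho|\le\frac{\delta/2+\delta/4}{1-\delta/4}\le\delta,$$
which proves Theorem 4.

For Corollary 1, let $N\ge128k$. Theorem 1(c) gives $1-\rho\le1760\,\eta\sqrt T$, which proves the lower bound. For the upper bound, take $\delta=1/4$ and
$$\ell=\Big\lfloor\sqrt{\log(k/b)/\log1024}\Big\rfloor.$$
If $\ell\ge1$, the graphs of Theorem 4 lie in $\mathcal G_k$, so $\eta^*\le3/\ell$. If $\ell=0$, then $T$ is bounded and $\eta^*\le1$ suffices. ∎

### F.3 Proof of Theorem 5

Take $B=4k$, $r=1$ and $\delta=1/12$, and let $\ell\to\infty$. Then $N\to\infty$. For large $\ell$, we have $\log N\le C_0\ell^2\log\ell$ with an absolute constant $C_0$. Hence $3/\ell\le C\sqrt{\log\log N/\log N}$.

Consider any $(k,b)$-neighbor allocation on $V_\theta$. At most $N/2$ points have load above $b$. A group with fewer than $k$ points of load at most $b$ contains more than $3k$ such heavy points. At most two thirds of the groups are therefore of this kind.

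So at least $N/3$ observations have $k$ partners of load at most $b$. Adjacent points are closer than nonadjacent points. By Definition 1, these observations place all their mass on edges of the construction.

For each edge $e=(i,j)$ of $V_\theta$, set
$$f_e(\theta)=\Big(\frac{p_{ij}+p_{ji}}{kN}\Big)^{1/2}.$$
Then $1/3\le\|f(\theta)\|^2\le1$. Choose $\theta$ and $\theta'=\theta+e_a$ by Lemma 3, and let $m\le3N/\ell$ be the number of replaced points.

In either data set, the edges touching replaced points contribute at most $(k+2b)m/(kN)$ to $\|f\|^2$. Summing over the edges between common points gives
$$\mathsf d\ge\sum_e\{f_e(\theta)-f_e(\theta')\}^2\ge\frac23-\frac{6(k+2b)}{k\ell}-\frac1{12}.$$
This is at least $1/2$ for large $\ell$. ∎
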